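# A Universal On-Line Algorithm and a Dichotomy for Minimizing $\sum w_j f(C_j)$ on a Preemptive Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preemptive on-line scheduling of weighted jobs with release dates on a single machine. The objective is $\sum_j w_j f(C_j)$, where $f$ is a nonnegative, nondecreasing cost function common to all jobs. We determine exactly for which $f$ a constant competitive ratio is possible when job data are arbitrary real numbers: the only obstruction is that $f$ contains arbitrarily sharp steps. Moreover, one deterministic algorithm, which never looks at $f$, has a constant competitive ratio whenever any randomized algorithm designed for $f$ has one. Its schedule is within a factor $28$ of optimal for all convex and all concave cost functions simultaneously, without speed augmentation. For $\sum_j w_jC_j^k$, this replaces a bound exponential in $k$ by an absolute constant.

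KEY WORDS: scheduling theory; on-line algorithm; competitive analysis; nonlinear cost; universal schedule

## 1 Introduction

We study the following on-line problem. Finitely many jobs arrive over time at a single machine. Job $j$ is unknown until its release date $r_j\geqslant 0$, when its processing time $p_j>0$ and its weight $w_j>0$ are revealed. These numbers need not be integral. Jobs may be interrupted and resumed at no cost. A *cost function* is any nondecreasing function $f:[0,\infty)\to[0,\infty)$. A schedule $P$ with completion times $C_j^P$ has cost
$$\mathrm{cost}_f(P)=\sum_j w_j f(C_j^P).$$
The off-line version is denoted by $1|\,r_j,pmtn\,|\sum w_jf(C_j)$. It includes weighted completion time and its higher moments, exponential costs, and weighted tardiness with a common due date. It also covers weighted completion time on a machine of varying speed.

An on-line algorithm is *$\rho$–competitive for $f$* if its cost on every instance is at most $\rho$ times the off-line optimum. For a randomized algorithm we take the expected cost on an instance fixed in advance. An algorithm is *competitive for $f$* if it is $\rho$–competitive for some finite $\rho$.

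For linear $f$, Schulz and Skutella [15] obtained competitive ratio $4/3$ by scheduling in order of random α–points of the preemptive version of Smith's ratio rule [17]. They also asked how large the loss caused by not knowing the future really is. We ask for which cost functions this loss is bounded at all.

The main result of the paper answers this question for every cost function. For $N\geqslant 2$, an *$N$–step* of $f$ is a pair $(a,s)$ with $s>0$ and $a\geqslant Ns$ such that
$$f(a+s)>N f(a)\qquad\text{and}\qquad f(a+Ns)<2f(a+s). \tag{1}$$
Thus $f$ rises sharply and then stays nearly flat for much longer than the rise took. If $f$ has an $N$–step for every $N$, then no randomized algorithm is competitive for $f$. For every other $f$, one and the same deterministic algorithm is competitive.

For convex or concave $f$, this algorithm is $28$–competitive, however fast $f$ grows. It follows that the best deterministic ratio for the weighted $\ell_k$–norm of completion times is $1+\Theta(1/k)$. For linear $f$, our constant does not improve on the known ones.

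The algorithm has three ingredients. It keeps unfinished work in levels whose capacities, measured in weight, grow geometrically. It applies the ratio rule only inside a level. Finally, when a level overflows, it cuts a job so that exactly the excess weight moves up. Because the cut is exact, the delay relative to an optimal schedule decays faster than geometrically from level to level. This is what allows one algorithm to serve all cost functions without arbitrarily sharp steps.

Several of these ideas have predecessors. Epstein et al. [6] used doubling in the remaining weight to construct, in the absence of release dates, one sequence that is within a factor $4$ of optimal for every $f$. Megow and Verschae [14] developed an off-line approximation scheme in the weight dimension. It fills geometric weight intervals fractionally with light jobs in reverse ratio order, and our levels can be viewed as a dynamic counterpart of this packing. Weight classes and comparisons of remaining work are standard in the study of weighted flow time [1, 3, 5]. Our lower bound uses the gap amplification idea of Bansal and Chan [2], who ruled out deterministic constant-competitive algorithms for weighted flow time. Lindermayr [13] recently ruled out randomized ones. We give a self-contained proof of the fixed-deadline form of this obstruction that we need, and we do not claim the obstruction itself as new.

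Most earlier on-line work on our problem concerns linear $f$. After [15], Sitters [16] obtained a deterministic ratio of $1.57$, and Jamalabadi and Schwiegelshohn [11] report $1.2259$ for the ratio rule with remaining processing times. Methods that stretch time by a constant factor, such as the interval framework of Hall et al. [8], apply when $f(2t)=O(f(t))$. In particular they apply to concave $f$, but their guarantee deteriorates with the growth of $f$. Bansal and Pruhs [4] gave a constant ratio for the weighted $\ell_k$–norm, which amounts to $2^{O(k)}$ for $f(t)=t^k$. Günther et al. [7] showed how to approximate the optimal competitive ratio for each fixed monomial. Im, Moseley and Pruhs [10] treated general functions of the flow time, using a faster machine. We know of no earlier on-line bound at unit speed that is uniform over convex cost functions, or even over monomials.

Section 2 presents the algorithm and the main theorems. Section 3 contains the analysis and some consequences, and Section 4 proves the lower bound. Section 5 lists open questions.

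## 2 Scheduling with Weight Levels

When all release dates are zero, the α–point algorithm and both preemptive ratio rules reduce to Smith's rule. This rule has no uniform guarantee for convex costs; see Höhn and Jacobs [9]. For example, let $(p_1,w_1)=(\delta,2\delta)$ and $(p_2,w_2)=(1,1)$. For $f(t)=t^k$, Smith's rule pays at least $(1+\delta)^k$, whereas the opposite order pays $1+2\delta(1+\delta)^k$. A good schedule must therefore hold back some light jobs, even if their ratios are high. It must not hold back too many, as the linear case shows.

Our algorithm works with *pieces* of jobs. A piece $x$ has a weight $w(x)>0$ and a remaining length $p(x)>0$. Its *ratio* is $w(x)/p(x)$. Pieces of higher ratio have higher *priority*. Ties between different jobs are broken by a fixed order of the jobs, say the order in which they are revealed. Pieces of the same job with the same ratio have equal priority.

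Processing a piece means processing its job. The length of the piece decreases at rate $1$ and its weight stays unchanged, so its ratio increases. A piece disappears when its length reaches zero. A job is complete when its last piece has disappeared.

For each $i\in\mathbb Z$ there is a *level* $i$ of capacity $2^{i+1}$. The level is *full* if its pieces have total weight $2^{i+1}$. To *trim* level $i$, repeat the following while its weight exceeds its capacity by some $\Delta>0$:

- Take a piece $x$ of highest priority in the level.
- If $w(x)\leqslant\Delta$, move $x$ to level $i+1$.
- Otherwise *split* $x$ into two pieces of weights $\Delta$ and $w(x)-\Delta$, dividing its length proportionally, and move the first one to level $i+1$.

**Algorithm 1**

1) When job $j$ is released, put a piece of weight $w_j$ and length $p_j$ into level $e_j=\lceil\log_2w_j\rceil$.
2) Then trim the levels $e_j,e_j+1,\dots$ in this order.
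3) At all times, process a piece of highest priority in the highest nonempty level.

Steps 1 and 2 together are called an *insertion*. Jobs released simultaneously are inserted one after another. Pieces never move down, and the machine is never idle while work is available.

For integral data, Algorithm 1 runs in polynomial time. With $n$ jobs of total weight $W$, at most $\Lambda=1+\lceil\log_2W\rceil$ levels are used. An insertion causes at most one split per level, so $O(n\Lambda^2)$ priority queue operations suffice. Piece weights remain integral, and a split multiplies the common denominator of all lengths and event times by at most $W$.

Trimming retains the part of a level that has the lowest priority. Hence an insertion leaves a full level full and does not raise its highest priority. This gives the following property.

> **(T)** Suppose that trimming moves a piece out of level $i$. From the end of this trimming until the machine next serves level $i$, that level is full, and none of its pieces has higher priority than the moved piece had when it left.

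Statements of this kind always refer to the states between insertions.

**Lemma 2.1.** *Let $x$ be a piece of job $j$ in level $\ell$. Then every level $k$ with $e_j\leqslant k<\ell$ is full and contains no piece of higher priority than $x$.*

*Proof.* At some time $x$, or a piece from which it was split, left level $k$. Since then a level above $k$ has always been nonempty, so level $k$ has not been served. Neither processing nor splitting lowers a priority. The claim follows from (T). □

We call $f$ *step-free* if there is an $N\geqslant2$ for which $f$ has no $N$–step. The next two theorems are the main results.

**Theorem 2.2.** *Algorithm 1 is $28$–competitive for every convex and every concave cost function.*

**Theorem 2.3.** *For every cost function $f$, the following are equivalent.*

(i) *Some randomized on-line algorithm, which may depend on $f$, is competitive for $f$.*

(ii) *Algorithm 1 is competitive for $f$.*

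(iii) *$f$ is step-free.*

*If $f$ has no $N$–step, then Algorithm 1 is $56N^3$–competitive for $f$.*

The boundary is illustrated by $f(t)=\max\{t-d,0\}^\kappa$ with $d>0$. This function is step-free for every $\kappa>0$. Indeed, for $N\geqslant 2^\kappa$ the first inequality in (1) forces $|a-d|<s$. Then $f(a+Ns)/f(a+s)\geqslant((N+1)/2)^\kappa$, which is at least $2$ for large $N$. In the limit $\kappa\to0$ the objective becomes the weighted number of late jobs, and $(d,d/N)$ is an $N$–step for every $N$.

## 3 Analysis of the Algorithm

The analysis has three parts. We first bound the weight of the unfinished jobs in terms of the highest nonempty level. We then bound the time at which the upper levels become empty. The cost function enters only in the third part, where these bounds are summed.

Throughout, the *state at time $t$* is the state before the jobs released at $t$ are inserted. For a set $X$ of jobs, $w(X)$ and $p(X)$ denote its total weight and total processing time.

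### 3.1 The Weight of Unfinished Jobs

An unfinished job is charged its whole weight even if some of its pieces have disappeared. Call a released, unfinished job $j$ *deficient* if its remaining pieces have total weight less than $w_j$. Every deficient job has been split.

**Lemma 3.1.** *At any time and for every $k$, there is at most one deficient job whose first split took place in level $k$.*

*Proof.* Suppose that the first split of $j$ takes place in level $k$. Afterwards, $j$ has no piece below level $k$ and at most one piece in level $k$. We claim that, until $j$ is complete,
$$\text{no piece in level $k$ has higher priority than any piece of $j$.} \tag{2}$$
For pieces of $j$ above level $k$, this is Lemma 2.1. The piece that stays behind at the split is the unique piece of highest priority in the full level $k$. This situation persists as long as $j$ has a piece there. If the machine serves level $k$, it serves this piece, which raises its ratio and keeps the level full. If a piece of higher priority enters, it is moved out entirely, because the level was already full. This proves (2).

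Now let another job $j'$ be split for the first time in level $k$ during a later insertion, while $j$ is unfinished. After this insertion all pieces of $j'$ have the same ratio, and one of them has the highest priority in level $k$. By (2), every piece of $j$ has strictly higher priority than every piece of $j'$. In particular, all pieces of $j$ lie above level $k$.

Suppose that $j'$ is subsequently processed while $j$ is unfinished, and consider the first such moment. Let $x'$ be the selected piece of $j'$, in level $\ell'$, and let $x$ be a piece of $j$, in level $\ell$. Then $e_{j'}\leqslant k<\ell\leqslant\ell'$, and $x$ still has higher priority than $x'$. If $\ell=\ell'$, this contradicts Step 3. If $\ell<\ell'$, it contradicts Lemma 2.1 applied to $x'$.

Thus $j'$ loses no piece before $j$ is complete. Among the unfinished jobs first split in level $k$, only the one that was split earliest can be deficient. □

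**Corollary 3.2.** *If all levels above $i$ are empty at time $t$, then the unfinished jobs released before $t$ have total weight at most $6\cdot2^i$.*

*Proof.* The jobs that are not deficient weigh at most $\sum_{k\leqslant i}2^{k+1}=4\cdot2^i$. A deficient job was first split in some level $k\leqslant i$, and so has weight at most $2^k$. By Lemma 3.1, these jobs weigh at most $\sum_{k\leqslant i}2^k=2\cdot2^i$. □

### 3.2 Clearing the Upper Levels

For $\tau\geqslant0$, let $S_i(\tau)$ be the first time $t\geqslant\tau$ at which all levels above $i$ are empty. By our convention on states, the times at which these levels are empty form a closed set containing $0$. Note that $S_i(\tau)$ is nondecreasing in $\tau$ and nonincreasing in $i$.

**Lemma 3.3.** *Suppose that, in some feasible schedule $Q$, the jobs completed after time $\tau$ have total weight at most $h$. Then, for every $i$ with $2^i\geqslant h$,*
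$$S_i(\tau)-\tau\;\leqslant\;\frac{h}{2^{i+1}}\,\big(S_{i-1}(\tau)-S_i(\tau)\big) \tag{3}$$
*and*
$$S_i(\tau)\leqslant2\tau. \tag{4}$$

*Proof.* Write $S=S_i(\tau)$ and $X=\{j: C_j^Q>\tau\}$. We may assume that $S>\tau$. Let $t_0<\tau$ be the last time before $\tau$ at which all levels above $i$ are empty. Throughout $(t_0,S)$ the machine is busy, and it serves only levels above $i$.

Let $J'$ be the set of jobs released in $[t_0,S)$, and let $V(t)$ be the total length of the pieces in levels at most $i$. At times $t_0$ and $S$ there are no other pieces. Hence
$$V(S)=V(t_0)+p(J')-(S-t_0).$$
Schedule $Q$ processes all of $J'\setminus X$ within $[t_0,\tau]$, so $p(J'\setminus X)\leqslant\tau-t_0$. Together, these give
$$S-\tau\;\leqslant\;p(J'\cap X)-\big(V(S)-V(t_0)\big). \tag{5}$$

If level $i$ is full at time $S$, let $\sigma$ be the smallest value of $p(x)/w(x)$ among its pieces at that time. Otherwise let $\sigma=0$. By (T), every piece $x$ moved out of level $i$ during $[t_0,S)$ satisfied $p(x)\leqslant\sigma w(x)$ when it was moved. In the second case there is no such piece.

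Decompose $V=V^++V^-$, where
$$V^+=\sum_x\max\{p(x)-\sigma w(x),0\},\qquad V^-=\sum_x\min\{p(x),\sigma w(x)\},$$
and both sums run over the pieces in levels at most $i$. Splitting changes neither sum. Between $t_0$ and $S$, the sums change only through insertions.

Pieces that leave level $i$ contribute nothing to $V^+$, so no move changes $V^+$. Each $j\in J'\cap X$ has $w_j\leqslant h\leqslant2^i$ and therefore enters a level at most $i$. It adds at least $p_j-\sigma w_j$ to $V^+$, and all other jobs add nonnegative amounts. Thus
$$V^+(S)-V^+(t_0)\geqslant p(J'\cap X)-\sigma h.$$

Next, an insertion does not decrease the contribution of any level to $V^-$. Per unit of weight, a piece contributes $\min\{p(x)/w(x),\sigma\}$, which is largest for the pieces of lowest priority. Among all fractional selections of the old and the incoming pieces that fit into the level, trimming therefore retains one of maximum contribution. The old content of the level is one such selection. Hence $V^-(S)\geqslant V^-(t_0)$.

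Substituting into (5) yields
$$S-\tau\leqslant\sigma h. \tag{6}$$
In particular $\sigma>0$, so level $i$ is full at time $S$. Its pieces have total length at least $\sigma2^{i+1}$. Since pieces never move down, all this work is done between $S$ and $S_{i-1}(\tau)$. With (6), this proves (3).

Finally, the pieces in level $i$ at time $S$ that belong to jobs outside $X$ have weight at least $2^{i+1}-h\geqslant h$. Their length is thus at least $\sigma h$. Since $Q$ completes these jobs by time $\tau$, we get $\sigma h\leqslant\tau$, and (4) follows from (6). □

### 3.3 Summing over the Levels

Let $P$ be the schedule of Algorithm 1, let $Q$ be any feasible schedule, and let $W$ be the total weight. For a schedule $R$, let $\theta^R(u)$ be the first time $t\geqslant 0$ such that the jobs with $C^R_j>t$ weigh at most $u$. This function is nonincreasing. Listing the jobs in order of nonincreasing completion times shows that
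$$\mathrm{cost}_f(R)=\int_0^Wf\big(\theta^R(u)\big)\,du. \tag{7}$$

Fix an integer $m\geqslant0$; it is a parameter of the analysis only. Let $I=\lfloor\log_2W\rfloor$. For integers $i\leqslant I$, put
$$\tau_i=\theta^Q(2^i),\qquad T_i=S_{i+m}(\tau_i),$$
and define
$$A=\sum_{i\leqslant I}2^if(T_i),\qquad B=\sum_{i\leqslant I}2^if(\tau_i).$$
Both sums are finite, because all $\tau_i$ and $T_i$ are bounded by the larger of the two makespans. Lemma 3.3 applies to $\tau=\tau_i$ with $h=2^i$.

**Lemma 3.4.** *For every cost function $f$, we have $\mathrm{cost}_f(P)\leqslant7\cdot2^mA$ and $B\leqslant2\,\mathrm{cost}_f(Q)$.*

*Proof.* For $u\in(2^{i-1},2^i]$ we have $\theta^Q(u)\geqslant\tau_i$. So (7) gives $\mathrm{cost}_f(Q)\geqslant B/2$.

Consider the jobs that $P$ completes after $T_i$. By Corollary 3.2, those released before $T_i$ weigh at most $6\cdot2^{i+m}$. The others are completed after $\tau_i$ in $Q$, so they weigh at most $2^i$. Hence $\theta^P(u)\leqslant T_i$ for $u\geqslant7\cdot2^{i+m}$. The intervals $[7\cdot2^{i+m},\,7\cdot2^{i+m+1})$ with $i\leqslant I$ cover $(0,W]$, and (7) gives the first claim. □

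It remains to bound $A$ in terms of $B$.

*Proof of Theorem 2.2.* Take $m=0$. Since $S_{i-1}(\tau_i)\leqslant S_{i-1}(\tau_{i-1})=T_{i-1}$, inequality (3) gives $T_i-\tau_i\leqslant\frac12(T_{i-1}-T_i)$. Equivalently,
$$T_i\leqslant\tfrac23\tau_i+\tfrac13T_{i-1}.$$
If $f$ is convex, then $f(T_i)\leqslant\frac23f(\tau_i)+\frac13f(T_{i-1})$. Multiplying by $2^i$ and summing yields $A\leqslant\frac23B+\frac23A$, so $A\leqslant2B$.

If $f$ is concave, then (4) gives $f(T_i)\leqslant f(2\tau_i)\leqslant2f(\tau_i)$, and again $A\leqslant2B$. In both cases, Lemma 3.4 gives $\mathrm{cost}_f(P)\leqslant28\,\mathrm{cost}_f(Q)$. □

For general step-free functions, we apply (3) on several consecutive levels.

**Lemma 3.5.** *If $f$ has no $N$–step, then $\mathrm{cost}_f(P)\leqslant56N^3\,\mathrm{cost}_f(Q)$.*

*Proof.* Take $m=\lceil2\log_2N\rceil$, so that $N^2\leqslant2^m\leqslant2N^2$. Fix $i\leqslant I$ and write $\delta_k=S_{i+k}(\tau_i)-\tau_i$. By (3), we have $\delta_k\leqslant2^{-k-1}\delta_{k-1}$ for $k\geqslant1$. Therefore $s:=T_i-\tau_i=\delta_m$ satisfies
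$$s\;\leqslant\;2^{-m(m+3)/2}\,\delta_0\;\leqslant\;N^{-(m+1)}\delta_0.$$
Moreover, $\delta_0\leqslant\tau_i$ by (4), and $\tau_i+\delta_0\leqslant S_i(\tau_{i-m})=T_{i-m}$. Consequently,
$$N^{m+1}s\leqslant\tau_i\qquad\text{and}\qquad\tau_i+N^{m+1}s\leqslant T_{i-m}. \tag{8}$$

We claim that
$$f(T_i)\;\leqslant\;Nf(\tau_i)+2^{-m-1}f(T_{i-m}). \tag{9}$$
This is clear if $f(T_i)\leqslant Nf(\tau_i)$. Otherwise $s>0$. For $r=0,\dots,m$, we then have $f(\tau_i+N^rs)>Nf(\tau_i)$ and, by (8), $\tau_i\geqslant N\cdot N^rs$. As $(\tau_i,N^rs)$ is not an $N$–step,
$$f(\tau_i+N^{r+1}s)\geqslant2f(\tau_i+N^rs).$$
Chaining these $m+1$ inequalities and using (8) gives $f(T_{i-m})\geqslant2^{m+1}f(T_i)$. This proves (9).

Multiplying (9) by $2^i$ and summing yields $A\leqslant NB+A/2$, so $A\leqslant2NB$. By Lemma 3.4,
$$\mathrm{cost}_f(P)\leqslant28N\,2^m\,\mathrm{cost}_f(Q)\leqslant56N^3\,\mathrm{cost}_f(Q).\qquad\square$$

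This proves the implication from (iii) to (ii) in Theorem 2.3, together with the stated ratio. Clearly (ii) implies (i). The remaining implication is proved in Section 4.

### 3.4 Further Results

**Corollary 3.6.** *Algorithm 1 is $28^{1/k}$–competitive for the weighted $\ell_k$–norm $(\sum_jw_jC_j^k)^{1/k}$, simultaneously for all $k\geqslant1$. The best deterministic competitive ratio for this objective is $1+\Theta(1/k)$.*

*Proof.* The upper bound is Theorem 2.2. For the lower bound, consider linear costs first. Release jobs $(p_1,w_1)=(1,1)$ and $(p_2,w_2)=(2,3)$ at time $0$.

If a deterministic algorithm processes at least half of job 1 by time $1$, release nothing more. It pays at least $10$, while $9$ is possible.

Otherwise release $(p_3,w_3)=(3,40)$ at time $1$. The order $1,3,2$ costs $179$. If the algorithm completes another job before job 3, then $C_3\geqslant4.5$ and it pays at least $180$. If it completes job 3 first, it pays at least $160+21$. In every case its cost exceeds that of the comparison schedule by at least $1$.

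Now transform time by $t\mapsto1+\varepsilon t/k$ with $\varepsilon=10^{-4}$. We have $(1+\varepsilon t/k)^k\geqslant1+\varepsilon t$ for $t\geqslant0$, and $(1+\varepsilon t/k)^k\leqslant1+\varepsilon t+36\varepsilon^2$ for $0\leqslant t\leqslant6$. The total weight is at most $44$. For $f(t)=t^k$, the comparison schedule thus costs at most $45$, and the algorithm pays at least $\varepsilon-44\cdot36\,\varepsilon^2\geqslant\varepsilon/2$ more. Its ratio for the norm is at least $(1+\varepsilon/90)^{1/k}=1+\Omega(1/k)$. □

Next, suppose that the machine has a positive speed that varies over time. Assume that the work $v(t)$ it can do by time $t$ is finite and tends to infinity. As in [9, 14], we measure time in units of work. Minimizing $\sum w_jC_j$ then becomes our problem with release dates $v(r_j)$ and $f=v^{-1}$. This function is convex if the speed is nonincreasing, and concave if it is nondecreasing. Algorithm 1 does not consult the clock, so Theorems 2.2 and 2.3 give the following.

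**Corollary 3.7.** *On such a machine, Algorithm 1 is competitive for $\sum w_jC_j$, without knowing the speed function, whenever some randomized on-line algorithm that knows it is. If the speed is monotone, Algorithm 1 is $28$–competitive.*

Preemption is essential for Theorem 2.2. Suppose that it is forbidden, let $f(a)>0$ with $a>0$, and release a job of length $a$ at time $0$. If an algorithm starts it before time $a/2$ with probability at most $1/2$, release nothing more. Otherwise release a job of length $a/2$ and arbitrarily large weight at time $a/2$. In either case, the job that dominates the cost could finish at time $a$, but with probability at least $1/2$ it finishes at time $3a/2$ or later. The competitive ratio is thus at least $f(3a/2)/(2f(a))$. This is exponential in $k$ for $f(t)=t^k$ and unbounded for $f(t)=e^t$.

## 4 Cost Functions with Steps

We first construct hard instances for a single deadline and then place them at a step of $f$.

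Consider a finitely supported distribution on instances, together with a fixed deadline $D\geqslant0$ by which all jobs are released. The *penalty* of a schedule is the least weight of a set of jobs whose removal leaves at most one unit of unfinished work at time $D$. We call the distribution a *$\rho$–trap* if the following hold:

- Every on-line algorithm has expected penalty at least $1$, even if it knows the distribution and may leave the machine idle.
- There are off-line schedules in which the jobs unfinished at time $D$ have expected weight at most $\rho$.

By averaging, it suffices to check the first condition for deterministic algorithms.

**Lemma 4.1.** *For every $\rho>0$ there is a $\rho$–trap.*

The proof amplifies the gap repeatedly, in the spirit of [2]; see also [13]. Each round is a rent-or-buy decision with a geometrically distributed horizon, as is familiar from ski rental [12].

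*Proof.* One job with $r=0$, $p=2$ and $w=1$, together with $D=0$, is a $1$–trap. We show that a $\rho$–trap yields a $\rho'$–trap for every $\rho'>\rho(1-e^{-1/\rho})$. By continuity, the infimum of the attainable values of $\rho$ must then be zero.

*Construction.* Let $L\geqslant1$ bound the deadline and the total processing time of the given trap, and let $W$ bound its total weight. Choose $q\in(0,1)$ and an integer $n\geqslant1$. Put
$$\lambda_k=(8L)^{n+1-k}\quad(1\leqslant k\leqslant n),\qquad\ell_k=L\sum_{k'>k}\lambda_{k'}\quad(0\leqslant k\leqslant n),\qquad\omega=\frac1{1-q}.$$
For $k\geqslant1$ we have $\ell_k\leqslant\lambda_k/7$ and $1\leqslant\lambda_k/8$, so
$$\ell_k+1\leqslant\lambda_k/3. \tag{10}$$
The new instance has three consecutive phases.

1. Present $n$ independent copies of the given trap, one after another. In copy $k$, all times are multiplied by $\lambda_k$. Its *window* extends from its start to its scaled deadline, where the next window begins.
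2. Release a job $H$ of length $\ell_0$ and weight $\omega$. This phase lasts $\ell_0$ time units.
3. Independently draw $z\in\{0,\dots,n\}$ with $\Pr[z\geqslant k]=q^k$ for $k\leqslant n$. Release a job $K$ of length $\ell_0+1-\ell_z$ and weight $\omega+nW$. This phase lasts $\ell_0+1$ time units and ends at the new deadline.

Note that $\ell_k$ bounds both the total work and the total window length of the copies after copy $k$.

*Off-line schedules.* One option is to use the given off-line schedule in each window and to process $H$ in Phase 2. In Phase 3 we process $K$ and finish all copies after copy $z$. Given $z$, this leaves expected weight at most $\rho z$.

A second option is to finish all copies in Phase 2 and to process $K$ in Phase 3. This leaves weight at most $\omega$.

Since $\Pr[z\geqslant t]\leqslant e^{-(1-q)t}$ for all $t\geqslant 0$, choosing the better option for each $z$ leaves expected weight at most
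$$\mathrm E\big[\min\{\rho z,\omega\}\big]\;\leqslant\;\omega\int_0^1e^{-u/\rho}\,du\;=\;\omega\rho\,(1-e^{-1/\rho}). \tag{11}$$

*On-line algorithms.* Fix a deterministic algorithm. Let $Z_k$ be the least weight of a set of jobs of copy $k$ whose removal leaves at most $\lambda_k$ units of work of that copy at the end of its window. Then $Z_k\in[0,W]$, and $Z_k$ depends only on the first $k$ copies. Once the earlier copies are fixed, the algorithm acts in window $k$ as an on-line algorithm for the given trap, with work on other copies counted as idle time. Hence
$$\mu_k:=\mathrm E[Z_k\mid\text{copies }1,\dots,k-1]\geqslant1.$$

Let $y$ be the remaining length of $H$ at the end of Phase 2. Other jobs receive at most $y$ units of processing in that phase. Let $\nu$ be the number of indices $k$ with $\lambda_k/3\geqslant y$; these are the indices $1,\dots,\nu$. The vector $(\nu,Z_1,\dots,Z_n)$ is independent of $z$.

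Let $R$ be any set of jobs whose removal leaves at most one unit of work at the new deadline. We claim that
$$w(R)\;\geqslant\;\sum_{k\leqslant\min\{\nu,z\}}Z_k\;+\;\omega\cdot\mathbf 1[z>\nu]. \tag{12}$$
This is clear if $K\in R$. Otherwise, the jobs outside $R\cup\{K\}$ have at most $\ell_z+1$ units of work left when Phase 3 begins. If $z>\nu$, then $y>\lambda_z/3\geqslant\ell_z+1$ by (10), so $H\in R$.

Now let $k\leqslant\min\{\nu,z\}$. The jobs of copy $k$ receive at most $\ell_k$ units of processing in later windows and at most $y$ in Phase 2. At the end of window $k$, those outside $R$ therefore had at most
$$\ell_k+y+(\ell_z+1)\leqslant\lambda_k$$
units of work left. So $R$ contains weight at least $Z_k$ from copy $k$. This proves (12).

Let $M_r=\sum_{k\leqslant r}q^k(Z_k-\mu_k)$. Using $\sum_{k=1}^{\nu}q^k=\omega(q-q^{\nu+1})$, the average over $z$ of the right-hand side of (12) is
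$$\sum_{k\leqslant\nu}q^kZ_k+\omega q^{\nu+1}\mathbf 1[\nu<n]\;\geqslant\;\omega(q-q^{n+1})-\max_r|M_r|.$$
The sequence $(M_r)$ is a martingale with $\mathrm E[M_n^2]\leqslant W^2\sum_kq^{2k}\leqslant W^2\omega$. Doob's inequality $\mathrm E[\max_rM_r^2]\leqslant4\,\mathrm E[M_n^2]$ gives $\mathrm E[\max_r|M_r|]\leqslant2W\sqrt\omega$. The expected penalty is thus at least
$$\omega\,\big(q-q^{n+1}-2W\sqrt{1-q}\,\big). \tag{13}$$

Choose $q$ close to $1$ and then $n$ large. This makes the expression in parentheses arbitrarily close to $1$. Dividing all weights by (13) and comparing with (11) gives the desired $\rho'$–trap. □

*Proof of Theorem 2.3.* It remains to show that no randomized algorithm is competitive if $f$ has an $N$–step for every $N$. Fix $\rho>0$ and a $\rho$–trap with deadline $D$, total processing time at most $L$, and total weight at most $W$. Choose $N\geqslant\max\{2,D,L,W/\rho\}$ and an $N$–step $(a,s)$.

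Transform time by $t\mapsto a+(t-D)s$, multiplying processing times by $s$. Since $a\geqslant Ns$, all release dates lie in $[0,a]$.

In any schedule, removing the jobs completed after $a+s$ leaves at most $s$ units of work at time $a$. For every on-line algorithm these jobs therefore have expected weight at least $1$. Its expected cost is at least $f(a+s)$, which is positive by (1).

Off-line, we can complete all jobs by time $a$ except for a set of expected weight at most $\rho$. The rest can be completed by time $a+Ls\leqslant a+Ns$. By (1), the expected optimum is at most
$$Wf(a)+\rho f(a+Ns)\;\leqslant\;3\rho\,f(a+s).$$
So no algorithm has competitive ratio below $1/(3\rho)$, and $\rho$ was arbitrary. □

## 5 Concluding Remarks

We have not tried to optimize the constant $28$. What is the best ratio that one on-line algorithm can guarantee for all convex cost functions? For linear costs, random α–points bring the ratio down from $2$ to $4/3$ [15], and it would be interesting to know how much randomization helps here.

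Theorem 2.3 decides when the competitive ratio is finite, but we do not expect the bound $56N^3$ to be tight. Knowing $f$ and using random bits never turn an infinite ratio into a finite one. We do not know by how much they can reduce a finite ratio.

Finally, the analysis uses a cost function common to all jobs, and it uses the fact that all schedules without unnecessary idle time have the same amount of work left. The corresponding classifications for job-dependent costs and for parallel machines are not addressed here.
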